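\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\So}{\mathcal{S}}
\newcommand{\Slc}{\mathcal{S}_{\mathrm{lc}}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Zlc}{\mathcal{Z}_{\mathrm{lc}}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dv}{\operatorname{div}}
\def\epsilon{\varepsilon}

\begin{document}
\title[Perron-Frobenius theory on the log-concave cone]{A Perron-Frobenius theorem on the log-concave cone for multilinear integral operators}
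\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $K$ be a positive log-concave $C^2$ kernel on a product of $\nu$ convex bodies of any dimensions, and let $f_1,\dots,f_\nu$ be the multilinear integral operators it defines. For all real exponents $1<p_i<\infty$, we prove that the system $f_i(x)=\lambda x_i^{p_i-1}$ has exactly one normalized solution with log-concave components. This solution maximizes the associated form among log-concave functions, and the power method reaches it geometrically from every log-concave start. No bound on the cross-ratios of $K$ is needed. If $K$ is also log-supermodular on a box, the solution is unique among all nonnegative functions and attains the norm of $K$. The proof rests on a new variance inequality for the marginals of a log-concave measure. It also gives a Pr\'ekopa theorem for norms: the best constant, over log-concave functions, in a Brascamp-Lieb inequality with a jointly log-concave family of kernels is log-concave in the parameter.
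\end{abstract}

\maketitle

\section{Introduction}
By a Perron-Frobenius theorem for a positive kernel $K$ on $X=X_1\times\dots\times X_\nu$ we mean a result on the uniqueness and the iterative computation of solutions to
\begin{equation}\label{eq:system}
f_i(x)(\xi_i):=\int K(\xi)\prod_{j\neq i}x_j(\xi_j)\,d\xi_j=\lambda\, x_i(\xi_i)^{p_i-1},\qquad i=1,\dots,\nu,
\end{equation}
with $x_i\geq0$ and $\|x_i\|_{p_i}=1$. These are the critical point equations of the norm
$$
\|K\|=\sup\big\{\Lambda(x):\|x_i\|_{p_i}=1\big\},\qquad \Lambda(x)=\int_XK(\xi)\prod_i x_i(\xi_i)\,d\xi .
$$
The theory goes back to Birkhoff \cite{Bir} and Boyd \cite{Boyd}, and is well developed when $\sum_i1/p_i\leq1$ \cite{FGH,GTH}. Outside this range the iteration can expand the Hilbert metric. Gautier and Tudisco \cite{GT} compensate for this with a multilinear Birkhoff-Hopf theorem; see also \cite{GHT}. With equal exponents $p$ and kernel cross-ratios at most $\triangle$, their condition reads
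\begin{equation}\label{eq:GT}
(\nu-1)\tanh\big(\tfrac14\log\triangle\big)<p-1 .
\end{equation}
For $p<\nu$, this asks $K$ to be close to a product of functions of the single variables.

Beyond such conditions, the known results concern special kernels. Lieb \cite{Lieb} determined the maximizers for Gaussian kernels. In the linear case, Brascamp and Lieb \cite{BL} used log-concavity of the kernel to prove log-concavity of the ground state and a convexity property of its eigenvalue. Kalachev and Sadov \cite{KS} proved that convolution operators have maximizers, and observed numerically that the power method converges for certain log-concave kernels. Lacker and Zhang \cite{LZ} studied \eqref{eq:system} for two real variables and integer dual exponent. They proved uniqueness when a confining potential dominates the interaction, and asked whether uniform convexity is enough. Uniqueness was recently obtained for the Hardy-Littlewood-Sobolev inequality, through total positivity in one variable \cite{Lu}, and for the logarithmic Sobolev inequality on convex domains \cite{LSI}.

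Here we replace \eqref{eq:GT} by log-concavity of $K$, for every order, every dimension and all real exponents. If $K$ is positive, $C^2$ and log-concave on a product of convex bodies, then \eqref{eq:system} has exactly one log-concave solution, and a high enough iterate of the power method is a Hilbert contraction on log-concave functions (Theorem \ref{thm:PF}). For log-supermodular kernels on boxes the restriction to log-concave functions disappears (Theorem \ref{thm:MTP}). For other kernels we do not exclude solutions that are not log-concave, nor larger values of $\Lambda$ on such functions. Our rate of convergence is not explicit.

The role of the Birkhoff-Hopf theorem is taken by the following inequality (Theorem \ref{thm:var}). Let $e^{-U}$ be a positive log-concave $C^2$ probability density on $X$, with marginals $e^{-V_i}$, and let $0<a_i<1$. Then
$$
U-\sum_ia_iV_i\ \text{ convex}\quad\Longrightarrow\quad \sum_ia_i\Var\big(\E[u\,|\,\xi_i]\big)\leq\Var u\quad\text{for all }u .
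$$
The conclusion is the linearization of the entropic Brascamp-Lieb inequality of \cite{CC}. The proof combines three known tools: the Bochner-Reilly formula, the formula of Ball, Barthe and Naor \cite{BBN} for the Hessian of a marginal, and the use of $\nabla^2U$ as a metric, as in \cite{BL,CE,KM}. The new point is that, for a gradient field of this metric, the derivative term in the Bochner-Reilly formula controls those of all the marginals at once.

Section \ref{sec:back} collects background. Section \ref{sec:var} proves the variance inequality and Section \ref{sec:PF} the Perron-Frobenius theorem. Section \ref{sec:app} treats log-supermodular kernels, the Pr\'ekopa theorem for norms, and the Hilbert kernel.

\section{Cone theoretic and analytic background}\label{sec:back}
Throughout, $\nu\geq2$ and each $X_i\subset\R^{n_i}$ is a convex body, that is, a compact convex set with nonempty interior. We write $X_{-i}$ for the product of the other bodies. Let $1<p_i<\infty$, and let $\So$ be the set of tuples $x$ with $x_i\geq0$ and $\|x_i\|_{L^{p_i}(X_i)}=1$. Let $\Slc\subset\So$ consist of the tuples with log-concave components. Log-concavity is preserved by products and positive powers, and by integrating out variables (Pr\'ekopa's theorem \cite{Pre}).

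\begin{definition}[Hilbert metric]
For tuples of positive continuous functions, $d(x,y)=\max_i\osc\log(x_i/y_i)$, where $\osc=\max-\min$.
\end{definition}

Taking logarithms identifies the positive continuous elements of $\So$ isometrically with the Banach space $\mathcal E=\prod_iC(X_i)/\R$. The log-concave tuples form a closed convex subset of $\mathcal E$.

For matrices, $A[h]=\ps{Ah}{h}$, $|A|$ is the Frobenius norm and $\preceq$ is the semidefinite order. Let $Y=Y_1\times\dots\times Y_m\subset\R^n$ be a product of convex bodies with $C^\infty$ boundary. Let $\pi$ be a probability density on $Y$ proportional to $e^{-U}$, with $U\in C^2(Y)$, and let $\E$ be its expectation.

\begin{definition}[Tangent field]
A field $\alpha=(\alpha_1,\dots,\alpha_m)\in H^1(Y;\R^n)$ is tangent if its normal component vanishes on $\partial Y$. We set
$$
\delta\alpha=\ps{\nabla U}{\alpha}-\dv\alpha,\qquad b_i(\alpha)=\int_{\partial Y_i\times Y_{-i}}\mathrm{II}_i[\alpha_i]\,\pi ,
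$$
where $\mathrm{II}_i\succeq0$ is the second fundamental form of $\partial Y_i$, taken as zero for an interval.
\end{definition}

For a tangent field and $g\in H^1(Y)$, integration by parts gives
\begin{equation}\label{eq:ibp}
\E[g\,\delta\alpha]=\E\ps{\nabla g}{\alpha}.
\end{equation}
We need three standard facts.

\begin{lemma}\label{lem:facts}
In the setting above the following hold.
\begin{enumerate}
\item[(a)] Every tangent field satisfies the Bochner-Reilly formula
$$\E(\delta\alpha)^2=\E\,\nabla^2U[\alpha]+\E\tr\big((D\alpha)^2\big)+\sum_ib_i(\alpha).$$
\item[(b)] Let $G$ be a smooth field of symmetric positive definite matrices on $Y$, and let $u\in L^2$ with $\E u=0$. There is $\psi\in H^2(Y)$, unique up to a constant, such that $\alpha=G^{-1}\nabla\psi$ is tangent and $\delta\alpha=u$.
\item[(c)] Every tangent field satisfies $\epsilon\,\E|\alpha|^2\leq\E|D\alpha|^2$, where $\epsilon>0$ depends only on upper bounds for $n$, for the diameter of $Y$ and for $\osc U$.
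\end{enumerate}
\end{lemma}
\begin{proof}
(a) For smooth $\alpha$, integrate the identity
$$
\dv\big(\pi\,(\alpha\,\delta\alpha+D\alpha\,\alpha)\big)=\pi\big(\nabla^2U[\alpha]+\tr((D\alpha)^2)-(\delta\alpha)^2\big).
$$
Let $N_i$ be a smooth field on $Y_i$ that extends the outer normal. Differentiating $\ps{\alpha_i}{N_i}=0$ along $\alpha$ shows that the flux through $\partial Y_i\times Y_{-i}$ is $-b_i(\alpha)$. It remains to see that smooth tangent fields are dense in $H^1$ among tangent fields. Write $\alpha_i=(I-N_iN_i^T)\alpha_i+\ps{\alpha_i}{N_i}N_i$. In the first term approximate $\alpha_i$ by smooth fields. In the second approximate $\ps{\alpha_i}{N_i}$ by smooth functions that vanish on $\partial Y_i\times Y_{-i}$.

(b) This is the conormal Neumann problem for $-\dv(\pi G^{-1}\nabla\psi)=\pi u$. On a bounded convex domain, with Lipschitz symmetric elliptic coefficients and $L^2$ data, its weak solution lies in $H^2$ \cite[\S3.2.1]{Gri}.

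(c) For $\xi^0\in Y$ we have $\int_Y\alpha=-\int_Y(\xi-\xi^0)\dv\alpha$, which bounds the Lebesgue mean of $\alpha$. Now apply the Poincar\'e inequality for convex domains, whose constant depends only on the diameter, and compare $\pi$ with the uniform density.
\end{proof}

\section{A variance inequality for log-concave measures}\label{sec:var}
Fix a convex function $U\in C^2(X)$ and numbers $0<a_i<1$. Given convex bodies $Y_i\subseteq X_i$, let $\pi$ be the probability density on $Y=\prod_iY_i$ proportional to $e^{-U}$. Let $e^{-V_i}$ be its $i$-th marginal and $\E_i$ the conditional expectation given $\xi_i$. Each $V_i$ is $C^2$, and is convex by Pr\'ekopa's theorem. Set
$$
W=U-\sum_ia_iV_i,\qquad Q(u)=\Var u-\sum_ia_i\Var(\E_iu).
$$
Fix $\epsilon>0$, depending only on $X$ and $U$, such that Lemma \ref{lem:facts}(c) holds for all smooth choices of the $Y_i$, both for $\pi$ and for its conditional laws on the sets $Y_{-i}$.

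\subsection{Differentiating conditional expectations}
The first step is a matrix form of the formula of \cite{BBN}.

\begin{lemma}\label{lem:M}
Let the $Y_i$ be smooth. For each $i$ there is a measurable field $M_i$ of $n\times n_i$ matrices on $Y$ such that
\begin{gather}
D(\E_ig)=\E_i[Dg\,M_i]\quad\text{for all }g\in H^1(Y),\label{eq:M1}\\
\E_i\big[M_i^T(\nabla^2U+\epsilon I)M_i\big]\preceq H_i:=\nabla^2V_i+\epsilon I.\label{eq:M2}
\end{gather}
\end{lemma}
\begin{proof}
Write $\xi=(\xi_i,\zeta)$ and fix $h\in\R^{n_i}$. The logarithmic derivative of the conditional density of $\zeta$ in the direction $h$ is $F=\ps{\nabla V_i-\nabla_iU}{h}$. Hence $\E_iF=0$, and
\begin{equation}\label{eq:score}
\partial_h\E_ig=\E_i[\partial_hg+gF],\qquad \nabla^2V_i[h]=\E_i\nabla^2U[(h,0)]-\E_iF^2 .
\end{equation}
For each $\xi_i$, apply Lemma \ref{lem:facts}(b) with $G=I$ to the conditional law. We get a tangent gradient field $\beta$ on $Y_{-i}$ with $\delta\beta=F$. It is linear in $h$ and depends continuously on $\xi_i$ as an element of $L^2$. Define $M_ih=(h,\beta)$. Then \eqref{eq:M1} follows from \eqref{eq:score} and \eqref{eq:ibp}.

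By \eqref{eq:ibp} with $g=F$, and by Lemma \ref{lem:facts}(a) and the symmetry of $D_\zeta\beta$,
$$
\E_iF^2=-\E_i\ps{\nabla^2U\,(h,0)}{(0,\beta)},\qquad \E_iF^2\geq\E_i\nabla^2U[(0,\beta)]+\E_i|D_\zeta\beta|^2 .
$$
Expanding $\nabla^2U[(h,\beta)]$ therefore gives
$$
\E_i\nabla^2U[M_ih]+\E_i|D_\zeta\beta|^2\leq\E_i\nabla^2U[(h,0)]-2\E_iF^2+\E_iF^2=\nabla^2V_i[h].
$$
Since $\E_i|D_\zeta\beta|^2\geq\epsilon\,\E_i|\beta|^2$, adding $\epsilon|h|^2$ to both sides proves \eqref{eq:M2}.
\end{proof}

\subsection{The inequality}
The next proposition is the main estimate. It allows a small defect of convexity, so that we can later approximate general convex bodies by smooth ones.

\begin{proposition}\label{prop:main}
There is $\eta>0$, depending only on $X$, $U$ and the $a_i$, with the following property. Suppose that the $Y_i$ are smooth and that $\nabla^2W\succeq-\eta I$ on $Y$. Then for every $u\in L^2$ with $\E u=0$ there is a tangent field $\alpha$ with $\delta\alpha=u$ and
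$$
Q(u)\geq\E\,\nabla^2W[\alpha]+2\eta\,\E|\alpha|^2 .
$$
\end{proposition}
\begin{proof}
\emph{The metric.} Let $a=\max_ia_i$ and $\tau=(1-a)\epsilon/3$. Polynomials are dense in $C^2(X)$, so there is a polynomial $\phi$ whose Hessian $G=\nabla^2\phi$ satisfies
\begin{equation}\label{eq:G}
\nabla^2U+(\epsilon-\tau)I\preceq G\preceq\nabla^2U+\epsilon I\qquad\text{on }X.
\end{equation}
In particular $G$ is positive definite. Choose $\ell$ with $G\preceq\ell I$ on $X$, and put $\eta=\min\{\tau,\tau\epsilon/(2\ell)\}$. The assumption on $W$ gives
\begin{equation}\label{eq:block}
\operatorname{diag}(a_1H_1,\dots,a_\nu H_\nu)\preceq\nabla^2U+(\tau+a\epsilon)I\preceq G-\tau I .
\end{equation}

\emph{The field.} Let $\alpha=G^{-1}\nabla\psi$ be given by Lemma \ref{lem:facts}(b). Differentiating $G\alpha=\nabla\psi$ in scalar coordinates, we find
$$
(G\,D\alpha)_{kl}=\partial_k\partial_l\psi-\ps{\nabla\partial_k\partial_l\phi}{\alpha}.
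$$
Thus $G\,D\alpha$ is symmetric. This is where we use that $G$ is a Hessian. It follows that $D\alpha=G^{-1}D\alpha^TG$, and so
\begin{equation}\label{eq:C}
\tr\big((D\alpha)^2\big)=\tr(GC),\qquad C:=D\alpha\,G^{-1}D\alpha^T\succeq0 .
\end{equation}
The $i$-th diagonal block of $C$ is $C_i=D\alpha_i\,G^{-1}D\alpha_i^T$.

\emph{The marginal fields.} The field $\bar\alpha_i=\E_i\alpha_i$ is tangent on $Y_i$. By \eqref{eq:M1}, its Jacobian is $A_i=\E_i[D\alpha_i\,M_i]$. For $h,k\in\R^{n_i}$, the Cauchy-Schwarz inequality together with \eqref{eq:G} and \eqref{eq:M2} gives
$$
\ps{k}{A_ih}^2\leq\E_iC_i[k]\cdot\E_iG[M_ih]\leq\E_iC_i[k]\cdot H_i[h].
$$
Taking $h=H_i^{-1}A_i^Tk$, we obtain $A_iH_i^{-1}A_i^T\preceq\E_iC_i$. Every real square matrix satisfies $\tr(R^2)\leq\tr(RR^T)$. With $R=H_i^{1/2}A_iH_i^{-1/2}$, and since $H_i$ depends only on $\xi_i$, this yields
$$
\tr(A_i^2)\leq\tr\big(H_iA_iH_i^{-1}A_i^T\big)\leq\E_i\tr(H_iC_i).
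$$
Sum over $i$ with weights $a_i$, and use \eqref{eq:block} and \eqref{eq:C}:
\begin{equation}\label{eq:kinetic}
\E\tr\big((D\alpha)^2\big)-\sum_ia_i\,\E\tr(A_i^2)\geq\tau\,\E\tr C\geq\frac{\tau}{\ell}\,\E|D\alpha|^2\geq2\eta\,\E|\alpha|^2 .
\end{equation}

\emph{Conclusion.} Testing \eqref{eq:ibp} on functions of $\xi_i$ shows that $\E_iu=\ps{\nabla V_i}{\bar\alpha_i}-\dv\bar\alpha_i$. Apply Lemma \ref{lem:facts}(a) to $\bar\alpha_i$ and the density $e^{-V_i}$. As $\nabla^2V_i$ and $\mathrm{II}_i$ are positive semidefinite, Jensen's inequality gives
$$
\E(\E_iu)^2\leq\E\,\nabla^2V_i[\alpha_i]+\E\tr(A_i^2)+b_i(\alpha).
$$
Subtract these inequalities, with weights $a_i$, from Lemma \ref{lem:facts}(a) for $\alpha$. The Hessian terms leave $\E\,\nabla^2W[\alpha]$. The boundary terms leave $\sum_i(1-a_i)b_i(\alpha)\geq0$. The remaining terms are bounded below by \eqref{eq:kinetic}.
\end{proof}

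\begin{theorem}[Variance inequality]\label{thm:var}
Let $X$ be a product of convex bodies, let $U\in C^2(X)$ be convex, and let $e^{-V_i}$ be the marginals of the probability density on $X$ proportional to $e^{-U}$. If $0<a_i<1$ and $U-\sum_ia_iV_i$ is convex, then
$$
\sum_ia_i\Var(\E_iu)\leq\Var u\qquad\text{for all }u\in L^2(X).
$$
The inequality is strict when $u$ is Lipschitz and not constant.
\end{theorem}
\begin{proof}
Let smooth convex bodies $Y_i\subseteq X_i$ converge to $X_i$. The integrals of $e^{-U}$ over $Y_{-i}$ converge in $C^2(X_i)$ to the integral over $X_{-i}$. So the Hessians of the marginal potentials converge uniformly, and Proposition \ref{prop:main} eventually applies on $Y$. Use it for $u-\E u$, with $u$ Lipschitz and not constant. By \eqref{eq:ibp} we have $(\Var u)^2\leq\Lip(u)^2\,\E|\alpha|^2$, and hence
$$
Q(u)\geq\eta\,\E|\alpha|^2\geq\eta\,(\Var u)^2/\Lip(u)^2 .
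$$
The outer inequality passes to the limit $Y\to X$. Lipschitz functions are dense in $L^2$, which gives the general case.
\end{proof}

\begin{remark}
The criterion loses no constant. For a Gaussian density on the whole space with covariance $\Sigma$, the convexity assumption reads $\operatorname{diag}(a_i\Sigma_{ii}^{-1})\preceq\Sigma^{-1}$. This is exactly the variance inequality for linear functions $u$.
\end{remark}

\section{Log-concave Perron-Frobenius theorem}\label{sec:PF}
From now on $K=e^{-W}$ with $W\in C^2(X)$ convex, and $a_i=1/p_i$.

\subsection{The power method near a log-concave solution}
Let $S_i\colon\So\to\So$ replace $x_i$ by $f_i(x)^{1/(p_i-1)}$, normalized in $L^{p_i}$. One sweep of the power method is
$$
S=S_\nu\circ\dots\circ S_1 .
$$
It has the following elementary properties.
\begin{enumerate}
\item[(P1)] By H\"older's inequality, $\Lambda(S_ix)\geq\Lambda(x)$, with equality only if $S_ix=x$. Hence $\Lambda(Sx)\geq\Lambda(x)$, with equality exactly when $x$ solves \eqref{eq:system}. In that case $Sx=x$ and $\lambda=\Lambda(x)$.
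\item[(P2)] The function $\log f_i(x)$ is $\Lip(W)$-Lipschitz. So $S$ maps $\So$ into the set $\Z\subset\mathcal E$ of tuples with $L$-Lipschitz logarithms, where $L=\Lip(W)/\min_i(p_i-1)$. This set is compact and convex, and $S$ is continuous from the $L^{p_i}$ norms to $d$.
\item[(P3)] By Pr\'ekopa's theorem, $S$ maps $\Slc$ into the compact convex set $\Zlc=\Z\cap\Slc$.
\item[(P4)] Each $S_i$ is smooth on $\mathcal E$. Its derivative at $x$ replaces $v_i$ by
\begin{equation}\label{eq:lin}
\frac1{p_i-1}\,\E_i\sum_{j\neq i}v_j ,
\end{equation}
where $\E_i$ refers to the density $\pi_x=K\prod_jx_j/\Lambda(x)$. In particular $S$ is globally Lipschitz for $d$.
\end{enumerate}

\begin{lemma}\label{lem:local}
If $x\in\Slc$ solves \eqref{eq:system}, then the derivative $T=DS(x)$ has spectral radius less than one on $\mathcal E$.
\end{lemma}
\begin{proof}
By \eqref{eq:system}, each $x_i$ is positive and $C^2$, and the $i$-th marginal of $\pi_x$ is $x_i^{p_i}$. Thus $V_i=-p_i\log x_i$ is convex and
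\begin{equation}\label{eq:U}
U=-\log\pi_x=W+\sum_ia_iV_i+\log\lambda .
\end{equation}
So Theorem \ref{thm:var} applies to $\pi_x$. Consider on $\mathcal E$ the quadratic form
$$
q(v)=\sum_ip_i\Var v_i-\Var\Big(\sum_iv_i\Big).
$$
Let $v\neq0$ be Lipschitz, with centered components. Then $u=\sum_iv_i$ is not constant, and
$$
(\Var u)^2=\Big(\sum_i\E[v_i\,\E_iu]\Big)^2\leq\sum_ip_i\Var v_i\cdot\sum_ia_i\Var(\E_iu)<\sum_ip_i\Var v_i\cdot\Var u .
$$
Hence $q(v)>0$. The same holds for complex $v$, with $q$ extended as a Hermitian form.

By the first identity in \eqref{eq:score}, $T$ maps bounded sets to uniformly Lipschitz ones. So $T$ is compact, and it suffices to exclude $Tv=\mu v$ with $v\neq0$ and $|\mu|\geq1$. Such a $v$ is Lipschitz, so $q(Tv)\geq q(v)>0$. On the other hand, \eqref{eq:lin} is the unique minimizer of $q$ in the variable $v_i$. Each of the $\nu$ steps that make up $T$ therefore either leaves its argument unchanged or strictly decreases $q$. It follows that no step changes $v$. Then $v$ is a critical point of $q$, so $q(v)=0$, a contradiction.
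\end{proof}

\subsection{Perron-Frobenius theorem}
\begin{theorem}\label{thm:PF}
Let $X_1,\dots,X_\nu$ be convex bodies, let $K$ be a positive log-concave $C^2$ function on their product, and let $1<p_i<\infty$. Then \eqref{eq:system} has exactly one solution $x^\star\in\Slc$. Moreover, with $\lambda^\star=\Lambda(x^\star)$:
\begin{enumerate}
\item[(i)] There are $c>0$ and $\theta<1$ such that $d(S^kx,x^\star)\leq c\,\theta^k$ for all $x\in\Slc$ and $k\geq1$. If $x,y\in\Slc$ are positive and continuous, then
$$d(S^kx,S^ky)\leq c\,\theta^k\,d(x,y).$$
\item[(ii)] We have $\Lambda(x)<\lambda^\star$ for every $x\neq x^\star$ in $\Slc$, and for every $x\neq x^\star$ in some $L^{p_1}\times\dots\times L^{p_\nu}$ neighborhood of $x^\star$ in $\So$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:local}, each log-concave solution is the center of an open ball, in a suitable equivalent norm on $\mathcal E$, on which $S$ is a contraction.

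Let $x\in\Zlc$. By (P3), its orbit has a limit point $y\in\Zlc$. The values $\Lambda(S^kx)$ increase, so $\Lambda(Sy)=\Lambda(y)$, and $y$ is a solution by (P1). The orbit enters the ball around $y$ and hence converges to $y$. Thus the basins of attraction of the log-concave solutions partition $\Zlc$ into nonempty relatively open sets. Since $\Zlc$ is convex, there is exactly one such solution $x^\star$.

Let $B$ be its ball, and $\theta$ the contraction constant of $S$ on $B$. The open sets $S^{-k}(B)$ increase with $k$ and cover the compact set $\Zlc$. So $S^N(\Slc)\subseteq B$ for some $N$. As $S^N$ is Lipschitz by (P4), this proves (i).

If $S^kx\to x^\star$, then (P1) gives $\Lambda(x)\leq\lambda^\star$, with equality only for $x=x^\star$. This applies to all of $\Slc$. It also applies to $\{x\in\So:Sx\in B\}$, which is a neighborhood of $x^\star$ by (P2). This proves (ii).
\end{proof}

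\begin{remark}
Constant functions are log-concave, so (i) covers the usual initialization of the power method. Unlike \cite[Theorem 5.2]{GT}, the theorem makes no claim that a single step contracts.
\end{remark}

\section{Applications to norms of integral operators}\label{sec:app}
\subsection{Log-supermodular kernels}
A positive function $g$ on a box is log-supermodular if $g(\xi\vee\xi')\,g(\xi\wedge\xi')\geq g(\xi)\,g(\xi')$ for the coordinatewise order. For $K=e^{-W}$, this means that all mixed second partial derivatives of $W$ are nonpositive. We use two facts from \cite{KR}. First, log-supermodularity is preserved by products, positive powers and marginalization. Second, under a log-supermodular density, the conditional expectation of a nondecreasing function given some of the coordinates is nondecreasing.

\begin{theorem}\label{thm:MTP}
In Theorem \ref{thm:PF}, assume also that the $X_i$ are boxes and that $K$ is log-supermodular. Then there is $c'>0$ such that $d(S^kx,x^\star)\leq c'\theta^k$ for all $x\in\So$ and $k\geq1$. Hence $x^\star$ is the only solution of \eqref{eq:system} in $\So$, and $\lambda^\star=\|K\|$.
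\end{theorem}
\begin{proof}
By (P2) we may assume $x\in\Z$. Let $x_i^\pm$ be proportional to $\exp(\pm L\ps{\mathbf 1}{\xi_i})$. These functions are log-concave and log-supermodular. Also, $x_i/x_i^-$ is nondecreasing and $x_i/x_i^+$ is nonincreasing.

All these properties persist when the same $S_i$ is applied to $x^-$, $x$ and $x^+$. Indeed,
$$
\frac{f_i(x)}{f_i(x^\pm)}=\E_i\prod_{j\neq i}\frac{x_j}{x_j^\pm},
$$
where the expectation refers to the log-supermodular density $\pi_{x^\pm}$. The oscillation of a nondecreasing function on a box is the difference of its values at the top and bottom corners. Therefore $d(S^kx,S^kx^-)\leq d(S^kx^+,S^kx^-)$, and Theorem \ref{thm:PF}(i) gives the convergence. The other claims follow from (P1) and $|\Lambda(x)|\leq\Lambda(|x|)$.
\end{proof}

\subsection{A Pr\'ekopa theorem for norms}
The next result needs neither smoothness nor positivity. Let $B_i\colon\R^m\to\R^{n_i}$ be surjective linear maps, and let $\mathcal K\colon\R\times\R^m\to[0,\infty)$. Define
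$$
\mathcal N(t)=\sup\int_{\R^m}\mathcal K(t,\zeta)\prod_{i=1}^\nu x_i(B_i\zeta)\,d\zeta\ \in[0,\infty],
$$
where the supremum is over log-concave functions $x_i$ on $\R^{n_i}$ with $\|x_i\|_{p_i}\leq1$.

\begin{theorem}\label{thm:Prekopa}
If $\mathcal K$ is log-concave and $1<p_i<\infty$, then $\mathcal N$ is log-concave. That is, for $0<s<1$ and with the convention $0\cdot\infty=0$,
$$
\mathcal N\big((1-s)t_0+st_1\big)\geq\mathcal N(t_0)^{1-s}\,\mathcal N(t_1)^s .
$$
\end{theorem}
\begin{proof}
\emph{Smooth kernels.} Let $X$ be a product of balls, and let $W(t,\xi)$ be smooth and jointly convex for $t$ in an open interval. Let $x^\star(t)$ and $\lambda(t)$ be the solution and its value for $e^{-W(t,\cdot)}$. We show that $\log\lambda$ is concave.

By compactness and uniqueness, $x^\star(t)$ is continuous in $\mathcal E$. By Lemma \ref{lem:local} and the implicit function theorem, it is smooth. Let $\pi_t$ be the density in \eqref{eq:U} and put $u=\partial_t\log\pi_t$. Then $\E u=0$ and $\E_iu=-\partial_tV_i$. Writing dots for $\partial_t$ and differentiating \eqref{eq:U}, we get
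$$
u-\sum_ia_i\E_iu=-\dot W-(\log\lambda)' .
$$
Integrating this identity against $1$ and against $u$ gives $(\log\lambda)'=-\E\dot W$ and $Q(u)=-\E[\dot Wu]$. Let $\alpha$ be the field of Proposition \ref{prop:main}, with $Y=X$. Then
\begin{align*}
(\log\lambda)''&=-\E\ddot W-\E[\dot Wu]=-\E\ddot W-2\,\E[\dot Wu]-Q(u)\\
&\leq-\E\big[\ddot W+2\ps{\nabla\dot W}{\alpha}+\nabla^2W[\alpha]\big]\leq0 ,
\end{align*}
by \eqref{eq:ibp} and joint convexity.

By Theorem \ref{thm:PF}(ii), $\lambda(t)$ is the supremum of $\Lambda$ over $\Slc$. A uniform change of $W$ by at most $\sigma$ changes the logarithm of this supremum by at most $\sigma$. By mollification, the supremum is therefore log-concave in $t$ whenever $W$ is finite and convex on an open interval times $\prod_i\R^{n_i}$.

\emph{General kernels.} Let $t_0<t_1$, and fix admissible tuples $x^0,x^1$ whose integrals at $t_0$ and $t_1$ are positive. The truncations $\min\{\mathcal K,R\}\mathbf 1_{|\zeta|\leq R}$ are log-concave. By monotone convergence, we may thus assume that $\mathcal K$ is bounded, with bounded support in $\zeta$. Let $g_\sigma$ denote centered Gaussian densities of variance $\sigma$, and set
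$$
K_\sigma(t,\xi)=\int\mathcal K(t,\zeta)\prod_ig_\sigma(\xi_i-B_i\zeta)\,d\zeta .
$$
This kernel is log-concave by Pr\'ekopa's theorem. It is positive for $t=t_0,t_1$, and hence in between. Let $\lambda(t)$ be the supremum of its form over $\Slc$, on a product of balls $X$. Convolution with $g_\sigma$ preserves log-concavity and does not increase norms, so $\lambda\leq\mathcal N$.

By the first part, $\lambda$ is log-concave on $(t_0,t_1)$. Log-concavity of $K_\sigma$ gives $\liminf K_\sigma(t,\xi)\geq K_\sigma(t_j,\xi)$ as $t\to t_j$ from inside the interval. By Fatou's lemma,
$$
\mathcal N\big((1-s)t_0+st_1\big)\geq\Big(\int_XK_\sigma(t_0,\cdot)\prod_ix_i^0\Big)^{1-s}\Big(\int_XK_\sigma(t_1,\cdot)\prod_ix_i^1\Big)^{s}.
$$
Let $X$ increase to the whole space, and then let $\sigma\to0$. Since the $B_i$ are surjective, $(x_i^j*g_\sigma)(B_i\zeta)\to x_i^j(B_i\zeta)$ for almost every $\zeta$. Apply Fatou's lemma once more and take the supremum over $x^0$ and $x^1$.
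\end{proof}

\begin{remark}
For convex bodies $C_0,C_1\subset\R^m$, take $\mathcal K(t,\cdot)$ to be the indicator of $(1-t)C_0+tC_1$, $0\leq t\leq1$. Theorem \ref{thm:Prekopa} becomes a Brunn-Minkowski inequality for the Brascamp-Lieb constant of a convex body, taken over log-concave functions. For families of kernels covered by Theorem \ref{thm:MTP}, it shows that the full norm $\|K\|$ is log-concave in the parameter.
\end{remark}

We end with the integral counterpart of the Hilbert tensor considered in \cite{GT}.

\begin{example}
Let $X_i=[1,N]$ and
$$
H(\xi)=\frac1{\xi_1+\dots+\xi_\nu-\nu+1}.
$$
The cross-ratios of $H$ tend to infinity with $N$. So for every $p<\nu$, condition \eqref{eq:GT} fails when $N$ is large. Substitute $\xi_i-1+1/\nu=e^{s_i}$ and replace $x_i$ by $e^{s_i/p_i}x_i$. This preserves the $L^{p_i}$ norms, the Hilbert metric and the power method, and turns the kernel into $e^{-W}$ with
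$$
W(s)=\log\sum_ie^{s_i}-\sum_i\Big(1-\frac1{p_i}\Big)s_i .
$$
This function is convex and has negative mixed derivatives, so Theorem \ref{thm:MTP} applies. For every $N>1$, every order $\nu$ and all $1<p_i<\infty$, the system \eqref{eq:system} for $H$ has exactly one normalized nonnegative solution. That solution attains $\|H\|$, and the power method converges to it geometrically from any start in $\So$. The argument uses Lebesgue measure and does not cover the discrete Hilbert tensor.
\end{example}

\end{document}
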